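\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Min}{\mathcal M^{\eps,\al}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Error of Penalized Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This work determines the error made on the Wasserstein barycenter when the constraints of its multimarginal formulation are replaced with a $\chi^2$ penalty of strength $\al$. Under a Poincar\'e inequality and a variance inequality, Daaloul, Le Gouic, Liandrat and Tournus bounded the squared Wasserstein error of an $\eps$-minimizer by a multiple of $\eps+\al^{-1/2}$. We prove that, under the same assumptions, the worst-case error has exact order $\eps+1/(\al\log\al)$. For a fixed family of marginals with regular potentials, the bound improves to $\eps+\al^{-2}$.
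\end{abstract}

\section{Introduction}

The Wasserstein barycenter of \citet{AC} averages probability measures by moving their mass instead of mixing it. The average therefore retains the shape of its inputs, a feature that has been exploited in texture synthesis \citep{RPDB} and in the aggregation of posterior distributions \citep{SCDD}, among other fields.

In precise terms, the barycenter $b$ of $\mu_1,\dots,\mu_n$ with weights $\lambda_1,\dots,\lambda_n$ minimizes $\nu\mapsto\sum\lambda_iW_2^2(\mu_i,\nu)$. It is also the image under $T(x)=\sum\lambda_ix_i$ of the coupling of the $\mu_i$ that minimizes a linear functional $G$. In order to sample from $b$ by gradient descent, \citet{DLLT} drop the marginal constraints and minimize
\[
F^\al(\gamma)=G(\gamma)+\al\sum\lambda_i\chi^2_{\mu_i}(\gamma_i).
\]
Their main result assumes that the $\mu_i$ satisfy a Poincar\'e inequality and that the barycenter problem satisfies a variance inequality with constant $k$. It states that, for $\al\ge1$ and $\eps\le1$, every $\gamma$ with $F^\al(\gamma)\le\inf F^\al+\eps$ obeys
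\begin{equation}\label{eq:old}
\frac k4\,W_2^2(T_\#\gamma,b)\le\eps+\frac C{\sqrt\al},
\end{equation}
where $C$ depends neither on the dimension, nor on $n$, nor on the weights. The rate in $\al$ matters in practice, since their implementation takes steps inversely proportional to $\al$.

We know of no later improvement of \eqref{eq:old}, although the related stability theory has advanced considerably. \citet{CDM} proved that barycenters are $1/6$-H\"older functions of their marginals, and \citet{HZ} obtained the sharp exponent $1/4$ for multimarginal maps with a fixed source. These results need no variance inequality, but they require compact supports and density bounds, and their constants depend on the dimension. For a Kullback--Leibler penalty, \citet{YZ} expand the barycenter to first order at large penalty, with both the data and the barycenter restricted to be Gaussian. The Poincar\'e inequality alone is known to be a weak hypothesis for such questions. \citet{LM} showed that it does not imply Lipschitz stability of Brenier potentials, and \citet{GMW} showed that it need not pass from two measures to their barycenters.

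\paragraph{Contributions.}
We identify the optimal form of \eqref{eq:old}. With no additional assumption, $\al^{-1/2}$ can be replaced with $1/(\al\log\al)$ (Proposition~\ref{prop:upper}). We construct marginals for which the exact minimizers of $F^\al$ make an error of this order (Proposition~\ref{prop:lower}), so both the exponent and the logarithm are sharp. The logarithm comes from a dimension-free bound on the second differences of $W_2^2$ under a reweighting of one of its arguments (Lemma~\ref{lem:second}). Finally, under the criterion of \citet{CMRS} for a variance inequality, we obtain the rate $\al^{-2}$ for each fixed family of marginals, and this exponent is sharp too (Proposition~\ref{prop:fast}).

\paragraph{Organization.}
Section~\ref{sec:bary} collects the facts on barycenters that we need. The results are stated in Section~\ref{sec:results}, and the extremal example is described in Section~\ref{sec:example}. Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{sec:proofs}.

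\paragraph{Notation.}
The space $P_2(\R^d)$ consists of the probability measures with a finite second moment, and $W_2$ is the quadratic Wasserstein distance. We write $S_\#\mu$ for the image of $\mu$ under a map $S$, and $\gamma_i$ for the $i$-th marginal of $\gamma\in P_2((\R^d)^n)$. The $\mu_i$ are always absolutely continuous, but couplings need not be. If $\rho=(1+f)\mu$, then $\chi^2_\mu(\rho)=\int f^2\dd\mu$, and $\chi^2_\mu(\rho)=\infty$ if $\rho$ has no density with respect to $\mu$. We write $\|\cdot\|_p$ for an $L^p$ norm when the measure is clear.

\section{Wasserstein barycenters}\label{sec:bary}

Fix absolutely continuous $\mu_1,\dots,\mu_n\in P_2(\R^d)$ and positive weights $\lambda_i$ with sum $1$. Set
\[
B(\nu)=\sum\lambda_iW_2^2(\mu_i,\nu),\qquad
c(x)=\sum\lambda_i|x_i-T(x)|^2,\qquad
G(\gamma)=\int c\dd\gamma .
\]
By \citet{AC}, $B$ has a unique minimizer $b$, and there is a coupling $\gamma^\star$ of the $\mu_i$ such that
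\[
T_\#\gamma^\star=b,\qquad G(\gamma^\star)=B(b)=:\sigma^2 .
\]
The two formulations are linked by the identity
\begin{equation}\label{eq:huygens}
\sum\lambda_i|x_i-z|^2=c(x)+|T(x)-z|^2,\qquad x\in(\R^d)^n,\ z\in\R^d .
\end{equation}
For every $\gamma\in P_2((\R^d)^n)$, the definition of $c$ gives
\begin{equation}\label{eq:Glower}
\sum\lambda_iW_2^2(\gamma_i,T_\#\gamma)\le G(\gamma).
\end{equation}
In the other direction, glue optimal couplings between $b$ and each $\gamma_i$ along $b$. By \eqref{eq:huygens}, this produces a measure $\gamma'$ with the same marginals as $\gamma$ such that
\begin{equation}\label{eq:Gupper}
G(\gamma')\le\sum\lambda_iW_2^2(\gamma_i,b).
\end{equation}

\section{The error of the penalized problem}\label{sec:results}

\subsection{Definition of the problem}

For $\al>0$ and $\eps\ge0$, let
\[
R(\gamma)=\sum\lambda_i\chi^2_{\mu_i}(\gamma_i),\qquad F^\al=G+\al R,\qquad
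\Min=\{\gamma\in P_2((\R^d)^n):F^\al(\gamma)\le\inf F^\al+\eps\}.
\]
The infimum is attained \citep[Proposition 1]{DLLT}. We work under the two assumptions behind \eqref{eq:old}. The first is that each $\mu_i$ satisfies the Poincar\'e inequality, in its usual centered form:
\begin{equation}\label{eq:P}
\Var_{\mu_i}(h)\le\CP\int|\nabla h|^2\dd\mu_i\qquad\text{for all Lipschitz }h.\tag{P}
\end{equation}
The second is a variance inequality \citep{Sturm,ALP} with constant $k\in(0,1]$:
\begin{equation}\label{eq:V}
k\,W_2^2(\nu,b)\le B(\nu)-B(b)\qquad\text{for all }\nu\in P_2(\R^d).\tag{V}
\end{equation}
A short argument already doubles the exponent in \eqref{eq:old}, with explicit constants.

\begin{proposition}\label{prop:basic}
Assume \eqref{eq:P} and \eqref{eq:V}. For all $\al>0$, $\eps\ge0$ and $\gamma\in\Min$,
\[
k\,W_2^2(T_\#\gamma,b)\le\eps+\frac{4\CP(\sigma^2+\eps)}{\al}
\qquad\text{and}\qquad
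R(\gamma)\le\frac{2\eps}\al+\frac{16\CP\sigma^2}{\al^2}.
\]
\end{proposition}

\subsection{The optimal rate}

The rate $1/\al$ is still not optimal. The next two propositions form our main result.

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:P} and \eqref{eq:V}. There is a constant $C$, depending only on upper bounds for $\sigma$ and $\CP$, such that for all $\al\ge2$, $\eps\in[0,1]$ and $\gamma\in\Min$,
\[
\frac k3\,W_2^2(T_\#\gamma,b)\le\eps+\frac{C\log(e/k)}{\al\log\al}.
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
There are universal constants $C_0\ge1$, $c_1>0$ and $\al_1\ge2$ with the following property. For every $\al\ge\al_1$, there are integers $d,n$, weights, and compactly supported absolutely continuous marginals with $\sigma\le7$, satisfying \eqref{eq:P} with $\CP=C_0$ and \eqref{eq:V} with $k=1/4$, such that for all $\eps\ge0$ and $\gamma\in\Min$,
\[
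W_2^2(T_\#\gamma,b)\ge\frac{c_1}{\al\log\al}-\eps .
\]
\end{proposition}

The term $\eps$ in Proposition~\ref{prop:upper} is needed as well. Let $\mu_1=\mu_2=b$ be uniform on $[0,1]$, with equal weights, so that $\sigma=0$, $k=1$ and $\inf F^\al=0$. Given $\eps\in(0,1]$, cut $[0,1]$ into $m=\lceil\eps^{-1/2}\rceil$ equal intervals, and let $\gamma$ pair each point with its reflection about the midpoint of its interval. Then
\[
F^\al(\gamma)=W_2^2(T_\#\gamma,b)=\frac1{12m^2}\in[\eps/48,\eps].
\]
Consequently, up to universal factors and for all $\al\ge\al_1$ and $\eps\in[0,1]$,
\[
\sup W_2^2(T_\#\gamma,b)\asymp\eps+\frac1{\al\log\al}.
\]
The supremum runs over all barycenter problems with $\sigma\le7$, $\CP\le C_0$ and $k\ge1/4$, and over all $\gamma\in\Min$.

\subsection{Regular potentials}

We say that the problem has \emph{regular potentials} if there are convex functions $\psi_i:\R^d\to\R$ and numbers $\kappa_i\ge0$ such that $\psi_i-\kappa_i|\cdot|^2/2$ is convex and
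\begin{equation}\label{eq:regular}
\sum\lambda_i\psi_i=\tfrac12|\cdot|^2,\qquad(\nabla\psi_i)_\#b=\mu_i,\qquad k:=\sum\lambda_i\kappa_i>0.
\end{equation}
This is the criterion of \citet[Theorem 6]{CMRS}, and it implies \eqref{eq:V}. Since $|\cdot|^2/2-\lambda_i\psi_i$ is convex, each $\psi_i$ is differentiable, and the maps $\nabla\psi_i$ have a common Lipschitz constant $M\le\max_i1/\lambda_i$.

\begin{proposition}\label{prop:fast}
Assume \eqref{eq:P} and \eqref{eq:regular}. For all $\al\ge32M\CP/k^2$, $\eps\ge0$ and $\gamma\in\Min$,
\[
k\,W_2^2(T_\#\gamma,b)\le3\eps+\frac{256\,M\CP^2\sigma^2}{k^2\al^2}.
\]
The exponent of $\al$ cannot be improved, even for two uniform measures on the line.
\end{proposition}

The example behind Proposition~\ref{prop:lower} has regular potentials with $M$ of order $\al$. The dependence on $M$ therefore cannot be removed.

\section{An extremal example}\label{sec:example}

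\paragraph{One block.}
Let $J\ge1$ be an integer and $N=2^J$. We regard $H=\mathbb C\times\mathbb C^J\times\mathbb C^{2J}$ as a real Euclidean space, with first basis vector $e_1=(1,0,0)$. For $m\in\{J,2J\}$, set
\[
y_m(s)=\frac1{\sqrt m}\big(e^{\ii2^js}\big)_{0\le j<m},\qquad D_m=\mathrm{diag}\big(2^j\big)_{0\le j<m}.
\]
Let $q:[0,3]\to[0,1]$ be $0$ on $[0,1]$, affine on $[1,2]$ and $1$ on $[2,3]$, and let $p=1-q$. Define
\[
\zeta(s,t)=\big(e^{\ii s},\ p(t)D_J^{-1}y_J(s),\ q(t)y_{2J}(s)\big),\qquad
K=\mathrm{diag}(1,D_J,D_{2J}^{-1}),\qquad A(z)=Kz+e_1 .
\]
Let $\beta$ be the law of $\zeta(s,t)+\xi$, where $s$, $t$ and $\xi$ are independent and uniform on $\R/2\pi\mathbb Z$, on $[0,3]$ and on the centered ball of radius $N^{-3}$ in $H$, respectively. The matrix $K$ is positive definite with norm $N/2$. On the support of $\beta$ we have $|z|\le3$ and $|Kz|\le3$.

\paragraph{The marginals.}
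Take $\R^d=H^N$ and $b=\beta^{\otimes N}$. There are $N+1$ marginals $\mu_i=(S_i)_\#b$, indexed from $0$, where
\begin{align*}
\lambda_0&=\frac12,& S_0(z)&=\Big(z_l-\frac{A(z_l)-z_l}N\Big)_{1\le l\le N},\\
\lambda_i&=\frac1{2N},& S_i(z)&=(z_1,\dots,z_{i-1},A(z_i),z_{i+1},\dots,z_N),\qquad1\le i\le N.
\end{align*}
The $S_i$ are affine with symmetric positive definite linear parts, and $\sum\lambda_iS_i=\mathrm{id}$. The linear part of $S_0$ has its spectrum in $[1/2,2]$. Thus \eqref{eq:regular} holds with $\nabla\psi_i=S_i$, $\kappa_0=1/2$ and $\kappa_i=0$ for $i\ge1$. As recalled in Appendix~\ref{sec:varineq}, it follows that $b$ is the barycenter and that \eqref{eq:V} holds with $k=1/4$. Since $|A(z)-z|\le7$ on the support of $\beta$,
\begin{equation}\label{eq:sizes}
W_2^2(\mu_0,b)\le49/N\qquad\text{and}\qquad\sigma\le7.
\end{equation}
We will choose $N$ to be a small multiple of $\al$.

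\paragraph{Intuition.}
The measure $\beta$ lives near a cylinder made of lacunary Fourier curves. The circles $t\le1$ are short for $\beta$, and the circles $t\ge2$ are short for $A_\#\beta$, so both measures satisfy a Poincar\'e inequality. Deviations from the optimal matching between them are priced by the intermediate form $|K^{1/2}\cdot|^2$. For this form, turning by an angle $r\in[1/N,\pi]$ costs at least a multiple of $r/J$ on every circle. The shift $e_1$ makes the penalized marginal tilt by about $\cos(s)/\al$. This forces turns of order $1/\al$, at a cost of order $1/(\al J)$.

\section{Conclusion}\label{sec:conclusion}

Under \eqref{eq:P} and \eqref{eq:V}, the best bound that is uniform in the dimension, the number of marginals and the weights has order $\eps+1/(\al\log\al)$. A squared error of order $\delta$ is thus reached with $\al$ of order $1/(\delta\log(1/\delta))$, where \eqref{eq:old} asks for $\delta^{-2}$. In our example $n$ and $d$ grow with $\al$, and we do not know the optimal rate under \eqref{eq:P} and \eqref{eq:V} when one of them is fixed. Nor do we know whether the factor $\log(e/k)$ is needed. Our results concern approximate minimizers of $F^\al$, and they do not address the convergence of the particle algorithm of \citet{DLLT}.

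\appendix
\section{Proofs}\label{sec:proofs}

The first two subsections recall known tools. We also use Kantorovich duality, Brenier's theorem, the gluing lemma and the joint convexity of $W_2^2$ with respect to mixtures, for which we refer to \citet{Villani}.

\subsection{Consequences of the Poincar\'e inequality}

Let $\mu\in P_2(\R^d)$ be absolutely continuous and satisfy the Poincar\'e inequality with constant $\CP$. Then $\mu$ satisfies the $\chi^2$ transportation inequality \citep{Ding,Ledoux,Liu}
\begin{equation}\label{eq:T}
W_2^2(\rho,\mu)\le4\CP\,\chi^2_\mu(\rho)\qquad\text{for all }\rho\in P_2(\R^d).
\end{equation}
It also has exponential concentration \citep{GM,BL}. In particular, for every $r\ge1$ there is a constant $C_r$, depending only on $r$, such that
\begin{equation}\label{eq:conc}
\Big\|h-\int h\dd\mu\Big\|_{L^r(\mu)}\le C_r\sqrt{\CP}\qquad\text{for all $1$-Lipschitz }h.
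\end{equation}
If $h$ vanishes on a set of measure at least $1/2$, then $|\int h\dd\mu|\le\sqrt{2\CP}$, so the centering may be dropped at the price of a larger $C_r$. Finally, the Poincar\'e constant of a product measure is the largest of the constants of its factors. Taking the image under a bi-Lipschitz map with Lipschitz constant $L$ multiplies the Poincar\'e constant by at most $L^2$.

\subsection{Variance inequalities}\label{sec:varineq}

The following computation is close to those of \citet{CMRS} and \citet{MBNW}. Let $\psi-\kappa|\cdot|^2/2$ be convex, with $\kappa\ge0$, and let $\nabla\psi$ be $M$-Lipschitz. Expanding the squares shows that
\begin{equation}\label{eq:bregman}
|\nabla\psi(y)-z|^2=u(y)+v(z)+2\big[\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle\big],
\end{equation}
where $v(z)=|z|^2-2\psi(z)$ and $u(y)=|\nabla\psi(y)-y|^2-v(y)$ grow at most quadratically. The last term of \eqref{eq:bregman} lies between $\kappa|y-z|^2$ and $M|y-z|^2$. Every coupling of $(\nabla\psi)_\#\rho$ and $\nu$ is the image of a coupling of $\rho$ and $\nu$. Hence, for all $\rho,\nu\in P_2(\R^d)$,
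\begin{equation}\label{eq:twosided}
\kappa W_2^2(\rho,\nu)\le W_2^2((\nabla\psi)_\#\rho,\nu)-\int u\dd\rho-\int v\dd\nu\le MW_2^2(\rho,\nu).
\end{equation}
Suppose that \eqref{eq:regular} holds for some $b\in P_2(\R^d)$, and let $u_i,v_i$ be associated with $\psi_i$. Then $\sum\lambda_iv_i=0$. Summing \eqref{eq:twosided} with $\rho=b$ gives $B(b)=\sum\lambda_i\int u_i\dd b$ and $B(\nu)\ge B(b)+kW_2^2(b,\nu)$. Thus $b$ is the barycenter and \eqref{eq:V} holds.

\subsection{Proof of Proposition~\ref{prop:basic}}

For every $\gamma\in P_2((\R^d)^n)$ with $R(\gamma)<\infty$, the triangle inequality, \eqref{eq:Glower} and \eqref{eq:T} give
\begin{equation}\label{eq:mink}
\sigma\le\sqrt{B(T_\#\gamma)}\le\sqrt{G(\gamma)}+2\sqrt{\CP R(\gamma)} .
\end{equation}
Since $(\sigma-t)_+^2\ge\sigma^2-2\sigma t$ for $t\ge0$, this implies
\begin{equation}\label{eq:Gdrop}
\sigma^2-G(\gamma)\le4\sigma\sqrt{\CP R(\gamma)} .
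\end{equation}
Let $\gamma\in\Min$, so that $F^\al(\gamma)\le F^\al(\gamma^\star)+\eps=\sigma^2+\eps$. By \eqref{eq:mink} and the Cauchy--Schwarz inequality,
\[
B(T_\#\gamma)\le\Big(1+\frac{4\CP}\al\Big)F^\al(\gamma)\le\Big(1+\frac{4\CP}\al\Big)(\sigma^2+\eps),
\]
and \eqref{eq:V} gives the first bound. The second one follows from \eqref{eq:Gdrop}, because
\[
\al R(\gamma)\le\eps+4\sigma\sqrt{\CP R(\gamma)}\le\eps+\frac\al2R(\gamma)+\frac{8\CP\sigma^2}\al .
\]
This proves the proposition. \qed

\medskip
For later use, compare $\gamma\in\Min$ with the measure $\gamma'$ of \eqref{eq:Gupper}, which has the same penalty. Together with \eqref{eq:Glower}, this gives
\begin{equation}\label{eq:almost}
\sum\lambda_iW_2^2(\gamma_i,T_\#\gamma)\le\eps+\sum\lambda_iW_2^2(\gamma_i,b).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:upper}}

\paragraph{Notation.}
In this subsection, $\lesssim$ hides constants that depend only on upper bounds for $\sigma$ and $\CP$. We assume \eqref{eq:P} throughout and set
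\[
L_i=W_2(\mu_i,b),\qquad\Phi_i(f)=W_2^2((1+f)\mu_i,b).
\]
Thus $\sum\lambda_iL_i^2=\sigma^2$, and each $\Phi_i$ is convex.

\subsubsection{Main steps}

Write $\gamma_i=(1+f_i)\mu_i$. When $f_i$ is uniformly small, $\mu_i$ is a mixture of $\gamma_i$ and of a reweighting in the opposite direction. Convexity and \eqref{eq:almost} then bound the error by $\eps$ plus second differences of the $\Phi_i$. The first lemma gains a logarithm on these differences. Its proof bounds one second difference at many scales, and then sums over the scales by a classical Fourier computation.

\begin{lemma}\label{lem:second}
If $\int f\dd\mu_i=0$ and $|f|\le\tau$, with $0<\tau\le1/64$, then
\[
\Phi_i(f)+\Phi_i(-f)-2\Phi_i(0)\lesssim\frac{(1+L_i)\|f\|_2}{\log(1/\tau)} .
\]
\end{lemma}

The penalty controls $f_i$ only in $L^2$, so we have to truncate it. Lemma~\ref{lem:trunc} bounds the effect of the truncation, using Lemmas~\ref{lem:bconc} and~\ref{lem:renyi}. Lemma~\ref{lem:bconc} replaces the Poincar\'e inequality, which $b$ may fail to satisfy. Lemma~\ref{lem:renyi} is in the spirit of the transportation inequalities of \citet{Ding}. The use of concentration to bound the displacement of an optimal coupling, as in Lemma~\ref{lem:trunc}, appears in another form in \citet{CF}.

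\begin{lemma}\label{lem:bconc}
Every $1$-Lipschitz function $h$ satisfies $\|h-\int h\dd b\|_{L^4(b)}\lesssim1$.
\end{lemma}

\begin{lemma}\label{lem:renyi}
If $g\mu_i$ is a probability measure and $g\in L^2(\mu_i)$, then $W_2^2(g\mu_i,\mu_i)\lesssim\|g\|_2^{1/20}$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $\rho=(1+f)\mu_i$ and $\rho'=(1+f')\mu_i$ be probability measures with $f,f'\in L^2(\mu_i)$. Set $m=\frac12\|f-f'\|_1$ and $\delta=m^{19/40}\|f-f'\|_2^{1/40}$. For every $\nu\in P_2(\R^d)$,
\[
W_2^2(\rho',\nu)-W_2^2(\rho,\nu)\lesssim\delta^2+\delta\big[m^{1/4}(1+L_i)+\|f\|_2+W_2(\nu,b)\big].
\]
\end{lemma}

All these reweighted measures belong to $P_2(\R^d)$, since $\mu_i$ has a finite fourth moment by \eqref{eq:conc}.

\subsubsection{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:second}}]
We drop the index $i$ and call $D$ the left-hand side, which is nonnegative by convexity. Let $S$ be the Brenier map from $\mu$ to $b$, and let $\omega=(\mathrm{id},S)_\#\mu$. Put $N=\lfloor1/(4\tau)\rfloor$, so that $N\ge\tau^{-1/2}$.

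\medskip\noindent\textbf{(Step 1. A chain of reweightings)}
For $0\le j\le N$, let $\rho_j=(1+2jf)\mu$. Then $\frac12\mu\le\rho_j\le\frac32\mu$. Since $\rho_{j+1}=(\rho_j-\frac12\mu)+\frac12(1+4f)\mu$, we can leave the mass $\rho_j-\frac12\mu$ in place and obtain from \eqref{eq:T} that
\[
W_2^2(\rho_j,\rho_{j+1})\le\tfrac12W_2^2(\mu,(1+4f)\mu)\le32\CP\|f\|_2^2=:\ell^2 .
\]
By gluing, there are random variables $X_j\sim\rho_j$ with $\E|X_{j+1}-X_j|^2\le\ell^2$. Extend $(X_j)$ to an even $2N$-periodic sequence indexed by $\mathbb Z$. The last bound then holds for every $j$. Define
\[
a_{j,r}=\E\langle X_{j+r}-X_j,\ S(X_{j+r})-S(X_j)\rangle,\qquad a_r=\frac1{2N}\sum_{j=0}^{2N-1}a_{j,r}.
\]
Every $a_{j,r}$ is nonnegative, because $S$ is monotone on a set of full $\mu$-measure.

\medskip\noindent\textbf{(Step 2. A lower bound at each scale)}
Let $1\le r\le N/2$ and $0\le j\le N-r$. Write $X=X_j$ and $X'=X_{j+r}$, and consider
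\begin{align*}
\omega^+&=\omega+\frac1{2r}\big[\Law(X',S(X))-\Law(X,S(X))\big],\\
\omega^-&=\omega+\frac1{2r}\big[\Law(X,S(X'))-\Law(X',S(X'))\big].
\end{align*}
These measures are nonnegative, since both subtracted laws are at most $\frac32\omega$. As $\rho_{j+r}-\rho_j=2rf\mu$, the measure $\omega^\pm$ is a coupling of $(1\pm f)\mu$ and $b$. The two quadratic costs add up to $2\Phi(0)+a_{j,r}/r$. Hence $a_{j,r}\ge rD$. This holds for at least $N/2$ of the $2N$ indices $j$, and therefore
\begin{equation}\label{eq:scale}
a_r\ge rD/4\qquad\text{for }1\le r\le N/2.
\end{equation}

\medskip\noindent\textbf{(Step 3. Summing over the scales)}
Let $V_j=S(X_j)-X_j$, so that $\E|V_j|^2\le\frac32L^2$. Expand $X_j=\sum_\theta\hat X_\theta e^{\ii j\theta}$ and $V_j=\sum_\theta\hat V_\theta e^{\ii j\theta}$, where $\theta$ runs over $(\pi/N)\mathbb Z\cap(-\pi,\pi]$. Since $\E|X_{j+r}-X_j|^2\le r^2\ell^2$, Parseval's identity gives
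\[
a_r\le r^2\ell^2+\E\sum_\theta|e^{\ii r\theta}-1|^2|\hat X_\theta||\hat V_\theta| .
\]
For $|\theta|\le\pi$, we have
\[
\sum_{r\ge1}\frac{|e^{\ii r\theta}-1|^2}{r^2}=\pi|\theta|-\frac{\theta^2}2\le5|e^{\ii\theta}-1| .
\]
Parseval's identity also gives $\E\sum_\theta|e^{\ii\theta}-1|^2|\hat X_\theta|^2\le\ell^2$ and $\E\sum_\theta|\hat V_\theta|^2\le\frac32L^2$. By \eqref{eq:scale} and the Cauchy--Schwarz inequality,
\[
\frac D4\sum_{1\le r\le N/2}\frac1r\le\sum_{1\le r\le N/2}\frac{a_r}{r^2}\le\frac N2\ell^2+7\ell L\lesssim(1+L)\|f\|_2,
\]
where we used $N\|f\|_2\le1/4$. The harmonic sum is at least $\log\frac{N+1}2\ge\frac12\log N\ge\frac14\log(1/\tau)$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bconc}}]
For $a>0$, let $c_a=\min(c,a)$ and $g=c_a-\int c_a\dd\gamma^\star$. For small $t>0$, the measure $\gamma=(1-tg)\gamma^\star$ belongs to $P_2((\R^d)^n)$. Jensen's inequality gives $R(\gamma)\le t^2\Var_{\gamma^\star}(c_a)$. Since $c_a$ and $c-c_a$ are nondecreasing functions of $c$, we also have
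\[
\sigma^2-G(\gamma)=t\Cov_{\gamma^\star}(c,c_a)\ge t\Var_{\gamma^\star}(c_a).
\]
Hence \eqref{eq:Gdrop} yields $\Var_{\gamma^\star}(c_a)\le16\CP\sigma^2$. Letting $a\to\infty$, we get $\int c^2\dd\gamma^\star\le\sigma^4+16\CP\sigma^2$.

Now $|h(T(x))-\sum\lambda_ih(x_i)|\le\sqrt{c(x)}$. By Minkowski's inequality and \eqref{eq:conc},
\[
\Big\|h-\sum\lambda_i\int h\dd\mu_i\Big\|_{L^4(b)}\le\|\sqrt c\|_{L^4(\gamma^\star)}+C_4\sqrt{\CP}\lesssim1 .
\]
Centering at $\int h\dd b$ instead at most doubles the norm.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:renyi}}]
Write $\mu=\mu_i$. By duality, it suffices to bound $\int ug\dd\mu+\int v\dd\mu$ for bounded continuous $u,v$ with $u(x)+v(z)\le|x-z|^2$. The bounded Borel function $\tilde u(y)=\sup_x\,[u(x)-2|x-y|^2]$ satisfies $\tilde u(y)+v(z)\le2|y-z|^2$. Let $a$ be a median of $\tilde u$ under $\mu$, and let $\mu'$ be $\mu$ conditioned on $\{\tilde u\ge a\}$. Then $\chi^2_\mu(\mu')\le1$, so \eqref{eq:T} gives
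\[
a+\int v\dd\mu\le\int\tilde u\dd\mu'+\int v\dd\mu\le2W_2^2(\mu',\mu)\le8\CP .
\]
Let $h$ be the distance to the set $\{\tilde u\le a\}$. Then $u\le a+2h^2$, and $\|h\|_{80}\lesssim1$ by \eqref{eq:conc}. H\"older's inequality gives
\[
\int ug\dd\mu+\int v\dd\mu\le8\CP+2\|h\|_{80}^2\|g\|_{40/39}.
\]
It remains to note that $1\le\|g\|_{40/39}\le\|g\|_1^{19/20}\|g\|_2^{1/20}=\|g\|_2^{1/20}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trunc}}]
We may assume $m>0$. Consider the probability measures $\rho_\pm=m^{-1}(f'-f)_\pm\,\mu_i$. Couple $X\sim\rho$ with $X'\sim\rho'$ by leaving $\rho-m\rho_-$ in place and sending $m\rho_-$ optimally to $m\rho_+$. The event $E=\{X\ne X'\}$ has probability at most $m$. By Lemma~\ref{lem:renyi} and the triangle inequality,
\[
\E|X-X'|^2=mW_2^2(\rho_-,\rho_+)\lesssim m\big(\|f-f'\|_2/m\big)^{1/20}=\delta^2 .
\]
Glue a variable $Z\sim\nu$ so that $(X,Z)$ is an optimal coupling. Expanding $\E|X'-Z|^2$, we obtain
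\begin{equation}\label{eq:cross}
W_2^2(\rho',\nu)-W_2^2(\rho,\nu)\lesssim\delta^2+\delta\,\big\||X-Z|\mathbf 1_E\big\|_2 .
\end{equation}

Take Kantorovich potentials $u,v:\R^d\to[-\infty,\infty)$ such that $u(x)+v(z)\le|x-z|^2$ everywhere, with equality at $(X,Z)$ almost surely. Let $a$ be a median of $u(X)$, and set
\[
h=\dist(\cdot,\{v\ge-a\}),\qquad h'=\dist(\cdot,\{u\ge a\}).
\]
The inequality between the potentials gives $u\le h^2+a$ and $v\le(h')^2-a$. Therefore
\begin{equation}\label{eq:displacement}
|X-Z|\le h(X)+h'(Z)\qquad\text{almost surely}.
\end{equation}
Moreover, $h'$ vanishes on a set of $\rho$-measure at least $1/2$. Since $v(Z)\ge-u(X)$, the function $h$ vanishes on a set of $\nu$-measure at least $1/2$.

Let $\eta=W_2(\rho,\mu_i)+W_2(\nu,b)$. An optimal coupling of $\nu$ and $\mu_i$ shows that
\[
\frac1{\sqrt2}\int h\dd\mu_i\le\Big\|h-\int h\dd\mu_i\Big\|_{L^2(\nu)}\le\sqrt{\CP}+L_i+\eta .
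\]
Thus $\|h\|_{L^4(\mu_i)}\lesssim1+L_i+\eta$ by \eqref{eq:conc}. Glue a variable $\bar X\sim\mu_i$ with $\|X-\bar X\|_2\le\eta$. By H\"older's inequality and $m\le1$,
\[
\|h(X)\mathbf 1_E\|_2\le\eta+m^{1/4}\|h(\bar X)\|_4\lesssim\eta+m^{1/4}(1+L_i).
\]
The same bound holds for $h'(Z)\mathbf 1_E$. To see this, replace $(h,X,\mu_i,\nu)$ with $(h',Z,b,\rho)$, and use Lemma~\ref{lem:bconc} in place of \eqref{eq:P} and \eqref{eq:conc}. Finally, $\eta\lesssim\|f\|_2+W_2(\nu,b)$ by \eqref{eq:T}. We conclude with \eqref{eq:cross} and \eqref{eq:displacement}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
Set $\nu=T_\#\gamma$, $w=W_2(\nu,b)$ and $\tau=\al^{-1/20}$. Write $\gamma_i=(1+f_i)\mu_i$ and $\chi_i=\|f_i\|_{L^2(\mu_i)}$.

\medskip\noindent\textbf{(Step 1. Reductions)}
Let $\al_0=\max(4\CP,384^{20})$. If $\al\le\al_0/k^2$, then $\log\al\lesssim\log(e/k)$ and the claim follows from Proposition~\ref{prop:basic}. So assume $\al>\al_0/k^2$, which implies $6\tau\le1/64$. If $\eps\ge4\CP\sigma^2/\al$, then Proposition~\ref{prop:basic} gives $kw^2\le3\eps$, and we are done. In the remaining case, it gives $R(\gamma)\lesssim\al^{-2}$ and $w^2\lesssim1/(k\al)\le\al^{-1/2}$, that is,
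\begin{equation}\label{eq:apriori}
\sum\lambda_i\chi_i^2\lesssim\al^{-2},\qquad w\lesssim\tau^5 .
\end{equation}

\medskip\noindent\textbf{(Step 2. Truncation)}
Let $I=\{i:\chi_i\le\tau^4\}$. Define
\[
\tilde f_i=f_i\mathbf 1_{|f_i|\le\tau}-\int f_i\mathbf 1_{|f_i|\le\tau}\dd\mu_i\quad\text{for }i\in I,
\qquad\tilde f_i=0\quad\text{for }i\notin I .
\]
For $i\in I$, the function $f_i-\tilde f_i$ is the centered version of $f_i\mathbf 1_{|f_i|>\tau}$, and $\|f_i\mathbf 1_{|f_i|>\tau}\|_1\le\chi_i^2/\tau\le\tau^7$. It follows that $|\tilde f_i|\le2\tau$ and $\|\tilde f_i\|_2\le\chi_i$ for every $i$. Set $\tilde\gamma_i=(1+\tilde f_i)\mu_i$ and
\[
\Delta_i=\big[W_2^2(\tilde\gamma_i,\nu)-W_2^2(\gamma_i,\nu)\big]+\big[W_2^2(\gamma_i,b)-W_2^2(\tilde\gamma_i,b)\big].
\]

For $i\in I$, apply Lemma~\ref{lem:trunc} to each bracket. Since $\|f_i-\tilde f_i\|_2\le\chi_i$, the parameters of that lemma satisfy $m_i\le\chi_i^2/\tau\le\tau^7$ and $\delta_i^2\le\chi_i^{39/20}/\tau$. Using $\chi_i\le\tau^4$ and $w\lesssim\tau^5$, we get
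\[
\Delta_i\lesssim\delta_i^2+\delta_i\,\tau^{7/4}(1+L_i).
\]
By Jensen's inequality and \eqref{eq:apriori}, $\sum_{i\in I}\lambda_i\delta_i^2\lesssim\al^{-39/20}/\tau=(\al\tau)^{-2}$. The Cauchy--Schwarz inequality then yields
\[
\sum_{i\in I}\lambda_i\Delta_i\lesssim(\al\tau)^{-2}+(\al\tau)^{-1}\tau^{7/4}\lesssim\tau^{3/4}/\al .
\]

For $i\notin I$, use $|W_2^2(\rho,\nu)-W_2^2(\rho,b)|\le w(2W_2(\rho,b)+w)$ with $\rho=\mu_i$ and with $\rho=\gamma_i$. Together with \eqref{eq:T}, this gives $\Delta_i\lesssim w(1+L_i+\chi_i)$. By Markov's inequality, these indices have total weight $\Lambda\lesssim\al^{-2}\tau^{-8}$. Hence $\sum_{i\notin I}\lambda_i\Delta_i\lesssim w\sqrt\Lambda\lesssim\tau/\al$.

Combining the two estimates with \eqref{eq:almost}, we find a constant $C'\lesssim1$ such that
\begin{equation}\label{eq:almost2}
\sum\lambda_iW_2^2(\tilde\gamma_i,\nu)\le\sum\lambda_i\Phi_i(\tilde f_i)+\eps+\frac{C'\tau^{3/4}}\al .
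\end{equation}

\medskip\noindent\textbf{(Step 3. Conclusion)}
Let $\bar\nu=\frac34\nu+\frac14b$. By convexity, $W_2(\bar\nu,\nu)\le w/2$, and thus $W_2(\bar\nu,b)\ge w/2$. Since $\mu_i=\frac34\tilde\gamma_i+\frac14(1-3\tilde f_i)\mu_i$, convexity also gives
\[
W_2^2(\mu_i,\bar\nu)\le\tfrac34W_2^2(\tilde\gamma_i,\nu)+\tfrac14\Phi_i(-3\tilde f_i),\qquad
\Phi_i(\tilde f_i)\le\tfrac13\Phi_i(3\tilde f_i)+\tfrac23\Phi_i(0).
\]
We apply \eqref{eq:V} to $\bar\nu$ and use \eqref{eq:almost2}:
\[
\frac k4w^2\le B(\bar\nu)-B(b)\le\frac34\Big(\eps+\frac{C'\tau^{3/4}}\al\Big)+\frac14\sum\lambda_i\big[\Phi_i(3\tilde f_i)+\Phi_i(-3\tilde f_i)-2\Phi_i(0)\big].
\]
Lemma~\ref{lem:second} applies with $6\tau$ in place of $\tau$. By \eqref{eq:apriori}, it bounds the last sum by a multiple of
\[
\frac{\sum\lambda_i(1+L_i)\chi_i}{\log(1/(6\tau))}\lesssim\frac1{\al\log\al}.
\]
Since $\tau^{3/4}\lesssim1/\log\al$, multiplying by $4/3$ completes the proof.
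\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Notation.}
We use the objects of Section~\ref{sec:example}. In this subsection, $C$ and the constants hidden in $\lesssim$ are universal. For $H$-valued random variables $Y,Z$ with $Z\sim\beta$, set
\[
\mathcal E(Y,Z)=\E|A(Y)-Z|^2+\al\,\chi^2_\beta(\Law Y),
\]
and let $\mathcal E^\star$ be the infimum of $\mathcal E$ over all such pairs.

\subsubsection{Main steps}

Lemma~\ref{lem:poincare} verifies \eqref{eq:P}. Lemma~\ref{lem:turn} quantifies the cost of turning around the cylinder. Together they imply Lemma~\ref{lem:block}, which says that the penalty visibly changes the optimal matching in one block. We then add up the contributions of the $N$ blocks by means of \eqref{eq:huygens}. This last step is a form of the reverse variance inequality in nonnegative curvature \citep{ALP}.

\begin{lemma}\label{lem:poincare}
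The measures $\beta$ and $K_\#\beta$ satisfy the Poincar\'e inequality with constant $C$, and $(K^{1/2})_\#\beta$ satisfies it with constant $CN/J$.
\end{lemma}

\begin{lemma}\label{lem:turn}
If $\Delta$ is the difference of two points of the support of $\beta$, then
\[
|\langle e_1,\Delta\rangle|\lesssim J|K^{1/2}\Delta|^2+\frac{\sqrt J}N|K\Delta|+\frac1{N^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:block}
There are universal constants $c_0,\al_2>0$ such that the following holds whenever $\al\ge\al_2$ and $c_0\al/2<N\le c_0\al$. If $Z\sim\beta$ and $\mathcal E(Y,Z)\le\mathcal E^\star+\al^{-2}$, then $\E|K(Y-Z)|^2\gtrsim1/J$.
\end{lemma}

\subsubsection{Proofs}

We will use the formulas
\begin{equation}\label{eq:images}
K^{1/2}\zeta=\big(e^{\ii s},\,pD_J^{-1/2}y_J,\,qD_{2J}^{-1/2}y_{2J}\big),\qquad
K\zeta=\big(e^{\ii s},\,p\,y_J,\,qD_{2J}^{-1}y_{2J}\big).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:poincare}}]
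Let $Q$ be one of $\mathrm{Id}$, $K^{1/2}$ and $K$. Put $I=[0,1]$ in the first two cases and $I=[2,3]$ in the third. By \eqref{eq:images}, $|\partial_tQ\zeta|^2\le2$ almost everywhere. For $t\in I$, the quantity $|\partial_sQ\zeta|^2$ is a constant $a_Q$, with
\[
a_{\mathrm{Id}}=a_K=2,\qquad a_{K^{1/2}}=1+\frac{N-1}J\le\frac{2N}J .
\]
Let $f$ be a $C^1$ function on $H$ and let $h=f\circ Q\zeta$. For $t_0\in I$, passing through $(s,t_0)$ and $(s',t_0)$ gives
\[
|h(s,t)-h(s',t')|\le\int_0^3|\partial_th(s,\cdot)|+\int_0^{2\pi}|\partial_sh(\cdot,t_0)|+\int_0^3|\partial_th(s',\cdot)| .
\]
Square this inequality, apply the Cauchy--Schwarz inequality, and average over $s,t,s',t'$ and $t_0\in I$. We get
\[
\Var h\lesssim\E|\partial_th|^2+\E\big[|\partial_sh|^2\mathbf 1_{t\in I}\big]\lesssim a_Q\,\E|\nabla f(Q\zeta)|^2 .
\]
The uniform measure on a ball of radius $r$ has Poincar\'e constant at most $r^2$ \citep{PW}, so the law of $Q\xi$ has Poincar\'e constant at most $1$. By tensorization of the variance, the constant of a sum of independent variables is at most the sum of their constants. This proves the claim for $C^1$ functions. It extends to Lipschitz functions by mollification, because $Q_\#\beta$ is absolutely continuous and compactly supported.
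\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:turn}}]
First let $\Delta=\zeta(s,t)-\zeta(s',t')$, and let $r\in[0,\pi]$ be the distance between $s$ and $s'$ on the circle. Since $|\langle e_1,\Delta\rangle|\le r$, it suffices to bound $r$, and we may assume $r>0$. For real $a,a'$ with $a+a'\ge1$,
\begin{equation}\label{eq:chord}
|ae^{\ii\theta}-a'|^2=(a-a')^2\cos^2(\theta/2)+(a+a')^2\sin^2(\theta/2)\ge\sin^2(\theta/2).
\end{equation}
If $p(t)+p(t')\ge1$, set $m=J$. Otherwise $q(t)+q(t')\ge1$, and we set $m=2J$. Let $j\ge0$ be the integer with $\pi/2<2^jr\le\pi$. We apply \eqref{eq:images} and \eqref{eq:chord} in the corresponding factor $\mathbb C^m$ of $H$.
\begin{itemize}
\item If $j<m$, the coordinate of frequency $2^j$ gives $|K^{1/2}\Delta|^2\ge2^{-j}/(2m)\ge r/(4\pi J)$.
\item If $j\ge m=J$, then $r\le\pi/N$. The coordinate of frequency $N/2$ gives $|K\Delta|\ge J^{-1/2}\sin(Nr/4)\ge Nr/(2\pi\sqrt J)$.
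\item If $j\ge m=2J$, then $r\le\pi/N^2$.
\end{itemize}
This proves the bound for such $\Delta$. A general difference has the form $\Delta+\Delta'$ with $|\Delta'|\le2N^{-3}$. As $\|K\|\le N$ and $J\le N$, each of $|\Delta'|$, $J|K^{1/2}\Delta'|^2$ and $\sqrt J|K\Delta'|/N$ is at most $CN^{-2}$. The general case follows by the triangle inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Write $\Law Y=(1+f)\beta$ and $\Delta=Y-Z$. With $\psi(z)=\frac12\langle Kz,z\rangle+\langle e_1,z\rangle$, identity \eqref{eq:bregman} reads
\[
|A(y)-z|^2=u(y)+v(z)+|K^{1/2}(y-z)|^2,\qquad u(y)=|Ky|^2-\langle Ky,y\rangle+2\langle e_1,y\rangle+1,
\]
because $Ke_1=e_1$. Let $\bar u=u-\int u\dd\beta$, so that $|\bar u|\le50$ on the support of $\beta$. Completing the square, we find
\[
\mathcal E(Y,Z)=\mathcal E_0+\E|K^{1/2}\Delta|^2+\al\Big\|f+\frac{\bar u}{2\al}\Big\|_2^2,
\]
where $\mathcal E_0$ does not depend on the pair $(Y,Z)$.

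For $\al\ge25$, the measure $(1-\bar u/(2\al))\beta$ is a probability measure. Couple it with $\beta$ optimally for the cost $|K^{1/2}(y-z)|^2$. Inequality \eqref{eq:T} for $(K^{1/2})_\#\beta$ and Lemma~\ref{lem:poincare} show that $\mathcal E^\star\le\mathcal E_0+CN/(J\al^2)$. Since $N\ge J$, the pair in the statement satisfies
\begin{equation}\label{eq:energy}
\E|K^{1/2}\Delta|^2+\al\Big\|f+\frac{\bar u}{2\al}\Big\|_2^2\le\frac{CN}{J\al^2}\le\frac{Cc_0}{J\al}.
\end{equation}

Consider the linear isometry of $H$ that changes the sign of the three complex coordinates of frequency $1$. It maps $\zeta(s,t)$ to $\zeta(s+\pi,t)$, so it preserves $\beta$. It also commutes with $K$ and sends $e_1$ to $-e_1$. Therefore
\[
\int\langle e_1,y\rangle\,\bar u(y)\dd\beta(y)=2\int\langle e_1,y\rangle^2\dd\beta(y)\ge1 .
\]
By \eqref{eq:energy}, it follows that
\[
|\E\langle e_1,\Delta\rangle|=\Big|\int\langle e_1,y\rangle f(y)\dd\beta(y)\Big|\ge\frac1{2\al}-\frac{C\sqrt{c_0}}\al .
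\]
On the other hand, $Y$ and $Z$ lie in the support of $\beta$ almost surely. Lemma~\ref{lem:turn} and \eqref{eq:energy} give
\[
|\E\langle e_1,\Delta\rangle|\le C\Big(\frac{c_0}\al+\frac{\sqrt J}N\E|K\Delta|+\frac1{c_0^2\al^2}\Big).
\]
None of the constants $C$ above depends on $c_0$. Choosing first $c_0$ small and then $\al_2$ large, we obtain $\E|K\Delta|\gtrsim N/(\al\sqrt J)\ge c_0/(2\sqrt J)$. Jensen's inequality concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
For large $\al$, choose $N=2^J$ in $(c_0\al/2,c_0\al]$. Section~\ref{sec:example} gives \eqref{eq:V} with $k=1/4$ and $\sigma\le7$. By Lemma~\ref{lem:poincare}, the product measures $b,\mu_1,\dots,\mu_N$ satisfy the Poincar\'e inequality with a universal constant. So does $\mu_0$, since $S_0$ is invertible, affine and $2$-Lipschitz. This gives \eqref{eq:P} with a universal $C_0$. Set
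\[
U=\tfrac12W_2^2(\mu_0,b)+\tfrac12\mathcal E^\star .
\]

\medskip\noindent\textbf{(Step 1. The cost of staying close to $b$)}
Let $\gamma\in\Min$ and $X\sim\gamma$. Glue a variable $Z\sim b$ that is optimally coupled with $T(X)$. By \eqref{eq:huygens},
\[
F^\al(\gamma)+W_2^2(T_\#\gamma,b)=\sum_{i=0}^N\lambda_i\big[\E|X_i-Z|^2+\al\chi^2_{\mu_i}(\gamma_i)\big].
\]
For $i\ge1$, the bracket is at least $\mathcal E^\star$. Indeed, let $Y$ be the image under $A^{-1}$ of the $i$-th block of $X_i$, and pair it with the $i$-th block of $Z$. Discarding the other blocks decreases the cost, and $\chi^2_\beta(\Law Y)\le\chi^2_{\mu_i}(\gamma_i)$ by Jensen's inequality. For $i=0$, \eqref{eq:T} and the Cauchy--Schwarz inequality give
\[
W_2^2(\mu_0,b)\le\Big(1+\frac{4C_0}\al\Big)\big[W_2^2(\gamma_0,b)+\al\chi^2_{\mu_0}(\gamma_0)\big].
\]
By \eqref{eq:sizes}, the bracket of index $0$ is therefore at least $W_2^2(\mu_0,b)-C/(N\al)$. Hence
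\begin{equation}\label{eq:stay}
F^\al(\gamma)+W_2^2(T_\#\gamma,b)\ge U-\frac C{N\al}.
\end{equation}

\medskip\noindent\textbf{(Step 2. A competitor)}
Let $(Y_l,Z_l)_{1\le l\le N}$ be independent copies of a pair as in Lemma~\ref{lem:block}, and now let $Z=(Z_1,\dots,Z_N)\sim b$. Define
\[
\hat X_0=S_0(Z),\qquad\hat X_i=(Z_1,\dots,Z_{i-1},A(Y_i),Z_{i+1},\dots,Z_N)\quad\text{for }1\le i\le N.
\]
Then $\hat X_0\sim\mu_0$, and $\E|\hat X_0-Z|^2=W_2^2(\mu_0,b)$ because $S_0$ is the gradient of a convex function. For $i\ge1$, independence gives $\chi^2_{\mu_i}(\Law\hat X_i)=\chi^2_\beta(\Law Y_i)$. Since $\sum\lambda_iS_i=\mathrm{id}$, the $l$-th block of $T(\hat X)-Z$ is $K(Y_l-Z_l)/(2N)$. By \eqref{eq:huygens} and Lemma~\ref{lem:block}, there is a universal $c_2>0$ such that
\begin{equation}\label{eq:competitor}
F^\al(\Law\hat X)=\tfrac12W_2^2(\mu_0,b)+\tfrac12\mathcal E(Y_1,Z_1)-\frac{\E|K(Y_1-Z_1)|^2}{4N}\le U+\frac1{\al^2}-\frac{c_2}{NJ}.
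\end{equation}

\medskip\noindent\textbf{(Step 3. Conclusion)}
Since $F^\al(\gamma)\le F^\al(\Law\hat X)+\eps$, inequalities \eqref{eq:stay} and \eqref{eq:competitor} yield
\[
W_2^2(T_\#\gamma,b)\ge\frac{c_2}{NJ}-\frac C{N\al}-\frac1{\al^2}-\eps .
\]
As $N\asymp\al$ and $J\asymp\log\al$, the claim follows for $\al$ large enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fast}}

\noindent\textbf{(Upper bound)}
Some index $j$ has $\kappa_j\ge k$. The map $\nabla\psi_j$ is then bi-Lipschitz, and its inverse is $1/k$-Lipschitz. Hence $b$ is absolutely continuous and satisfies the Poincar\'e inequality with constant $\CP/k^2$.

Write $\nu=T_\#\gamma$ and $\gamma_i=(1+f_i)\mu_i$, and set $\phi_i=f_i\circ\nabla\psi_i$ and $b_i=(1+\phi_i)b$. Then $(\nabla\psi_i)_\#b_i=\gamma_i$ and $\chi^2_b(b_i)=\chi^2_{\mu_i}(\gamma_i)$. By \eqref{eq:T} for $b$,
\[
\eta:=\sum\lambda_iW_2^2(b_i,b)\le\frac{4\CP}{k^2}R(\gamma).
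\]
Apply \eqref{eq:twosided} with $\rho=b_i$ to both sides of \eqref{eq:almost}. The integrals of the $u_i$ cancel and $\sum\lambda_iv_i=0$, so
\[
\sum\lambda_i\kappa_iW_2^2(b_i,\nu)\le\eps+M\eta .
\]
Since $\kappa_i\le M$, the triangle inequality and Proposition~\ref{prop:basic} give
\[
kW_2^2(\nu,b)\le2\eps+4M\eta\le2\eps+\frac{16M\CP}{k^2}\Big(\frac{2\eps}\al+\frac{16\CP\sigma^2}{\al^2}\Big).
\]
For $\al\ge32M\CP/k^2$, this is the stated bound.

\medskip\noindent\textbf{(Sharpness)}
Let $b$ be uniform on $[0,1]$. Take $n=2$, equal weights, and $\psi_i(z)=h_iz^2/2$ with $(h_1,h_2)=(1/2,3/2)$. Then $\mu_i$ is uniform on $[0,h_i]$ and $u_i(y)=h_i(h_i-1)y^2$. Let $\bar u_i=u_i-\int u_i\dd b$, and let $\gamma$ minimize $F^\al$. By \eqref{eq:Glower} and \eqref{eq:twosided},
\[
F^\al(\gamma)\ge\sum\lambda_i\Big[\int u_i\dd b_i+\al\|\phi_i\|_2^2\Big]=F_0+\al\sum\lambda_i\Big\|\phi_i+\frac{\bar u_i}{2\al}\Big\|_2^2,
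\]
where $F_0$ does not depend on $\gamma$. For large $\al$, consider the marginals obtained by replacing $\phi_i$ with $-\bar u_i/(2\al)$. By \eqref{eq:Gupper}, \eqref{eq:twosided} and \eqref{eq:T}, they admit a coupling at which $F^\al$ is at most $F_0+O(\al^{-2})$. Hence $\phi_i=-\bar u_i/(2\al)+O(\al^{-3/2})$ in $L^2(b)$. As $\Cov_b(y,y^2)=1/12$, the means of $T_\#\gamma$ and $b$ differ by
\[
\sum\lambda_ih_i\int y\,\phi_i(y)\dd b(y)=-\frac1{24\al}\sum\lambda_ih_i^2(h_i-1)+O(\al^{-3/2})=-\frac1{48\al}+O(\al^{-3/2}).
\]
The distance $W_2$ dominates the difference of the means, so $W_2^2(T_\#\gamma,b)\ge(1-o(1))/(48\al)^2$ as $\al\to\infty$. \qed

\end{document}
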